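\documentclass[10pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\begin{center}
{\bfseries\Large An exclusion principle for the Lyapunov exponents\\ of noisy matrix products}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
\noindent
The Lyapunov exponents of a product of $N\times N$ Gaussian matrices are the values of a rescaled digamma function at the positions $n=N,\dots,1$. We use the same function to assign a position $n_k$ to the $k$-th exponent of a product of matrices $A_i+\sigma X_i$. Here $(A_i)$ is any stationary ergodic sequence with a finite logarithmic moment, and $(X_i)$ is independent Gaussian noise with real, complex or quaternion entries. We prove that $n_N\ge1$ and $n_k-n_{k+1}\ge1$, in every dimension and at every noise strength, and that a single equality forces $A_i=0$. The inequalities extend to all stationary ergodic sequences with a finite logarithmic moment whose joint densities are the Gaussian weight times a log-convex function or, for complex entries, a log-plurisubharmonic function. For this last class they are the only constraints, so the set of possible spectra is determined exactly. As consequences, Newman's triangle law is an upper bound for the limiting density of all these spectra, and the mean logarithm of the determinant of one factor bounds the displacement of every exponent from its Gaussian value.
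\end{abstract}

\section{Introduction}

Let $Y_1,Y_2,\dots$ be a stationary ergodic sequence of $N\times N$ random matrices with $\langle\log^+\|Y_1\|\rangle<\infty$, where $\|Y\|^2=\sum_{j,l}|Y_{jl}|^2$. Let $s_1\ge\dots\ge s_N$ denote the singular values of $P_m=Y_m\cdots Y_1$. The Lyapunov exponents $\mu_1\ge\dots\ge\mu_N$ are given by \cite{FK60}
\begin{equation}\label{mu}
\mu_1+\dots+\mu_k=\lim_{m\to\infty}\frac1m\big\langle\log (s_1\cdots s_k)\big\rangle ,
\end{equation}
and the same limit holds almost surely without the average. They can rarely be computed. One may ask instead which spectra are possible when the factors contain a given amount of randomness.

The classical solvable case is $Y_i=\sigma X_i$, with the $X_i$ independent standard Gaussian matrices. By this we mean that each entry has $\beta=1,2$ or $4$ real components (real, complex or quaternion entries), and that all components are independent with distribution N$[0,1]$. In the Gram--Schmidt decomposition of $X_i$, the square of the $k$-th diagonal entry has distribution $\chi^2_{\beta(N-k+1)}$. Together with isotropy this gives \cite{CN84,Ne86,Fo13,Ka14}
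\begin{equation}\label{L}
\mu_k=L(N-k+1),\qquad L(n):=\frac12\Big(\log 2\sigma^2+\Psi(\beta n/2)\Big),
\end{equation}
where $\Psi$ is the digamma function. When $\beta\sigma^2=1/N$ and $N\to\infty$, the numbers $e^{\mu_k}$ have limiting density $2\lambda$ on $0<\lambda<1$. This is Newman's triangle law \cite{Ne86,IN92}.

Forrester and Zhang \cite{FZ20} studied two deformations of this ensemble. For matrices with independent isotropic rows they evaluated $\mu_1$ and $\mu_1+\dots+\mu_N$. For the shifted matrices $I_N+X/c$ they expressed the whole spectrum through a hypergeometric function of matrix argument; see also \cite{BQ23}. Both calculations depend on a rotational invariance, which is lost for a general shift
\begin{equation}\label{shift}
Y_i=A_i+\sigma X_i,\qquad (A_i)\text{ independent of }(X_i).
\end{equation}

Our purpose is to show that the spacing in (\ref{L}) survives the loss of invariance, as an inequality. The function $L$ is an increasing bijection from $(0,\infty)$ to $\mathbb R$, so we may define the \emph{position} $n_k$ of an exponent by $\mu_k=L(n_k)$. We prove that for every stationary ergodic sequence $(A_i)$ with $\langle\log^+\|A_1\|\rangle<\infty$,
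\begin{equation}\label{ex}
n_k-n_{k+1}\ge1\quad(k=1,\dots,N-1),\qquad n_N\ge1 .
\end{equation}
Thus the exponents behave as particles which cannot come within unit distance of each other, and the Gaussian spectrum (\ref{L}) is their closest packing. Each inequality is strict unless the $A_i$ vanish almost surely.

The additive form (\ref{shift}) is not needed for (\ref{ex}). It suffices that the joint density of the factors, divided by the Gaussian weight, be log-convex. This covers the Gaussian and beta type II rows of \cite{FZ20}, as well as many dependent sequences. For complex matrices log-plurisubharmonicity suffices, and in that class there is a converse: every solution of (\ref{ex}) is a Lyapunov spectrum.

That randomness separates Lyapunov exponents is, in qualitative form, a classical result \cite{Fu63,GM89}. Lessa \cite{Le19} bounded each gap from below by an entropy on the flag manifold. Atnip, Froyland, Gonz\'alez-Tokman and Quas \cite{AFGQ23} obtained gaps which are uniform over bounded sequences $(A_i)$. Bednarski, DeWitt and Quas \cite{BDQ25} improved these to $C\sigma^2/M^2$, where $\sigma\le1\le M$, $M$ bounds the norms of the $A_i$, and $C$ depends on the law of the noise and so on $N$. For independent, identically distributed factors, Drogin \cite{Dr26} bounded the gaps in terms of the smoothness of the density, up to an absolute constant. For a fixed shift of operator norm of order one and $N\sigma^2\le1$, this gives the order $\sigma^2$ uniformly in $N$.

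These works treat distributions which are outside our class, notably compactly supported noise and symplectic transfer matrices. They estimate the size of a gap, whereas (\ref{ex}) is an exact constraint on the whole spectrum in which the size of the $A_i$ plays no part. It says that the displacements
\begin{equation}\label{kappa}
\kappa_k:=n_k-(N-k+1)
\end{equation}
satisfy $\kappa_1\ge\dots\ge\kappa_N\ge0$, an ordering which no estimate with a smaller constant would give. Because of it, the determinant of a single factor can locate the individual exponents.

In Section 2 the Gram--Schmidt variables of the product are compared with independent gamma variables. The main tool is a convexity property of the gamma family in the parameter $\Psi(\theta)$. Section 3 contains the proof of (\ref{ex}), a version for nonstationary shifts, the converse, and the case of equality. In Section 4 we deduce that the triangle law is the densest possible limiting spectrum, and we bound the exponents in terms of the determinant.

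\section{Distribution of the Gram--Schmidt variables}
\subsection{Admissible ensembles}

Fix $\sigma>0$. We call a sequence of random matrices $(Y_i)$ \emph{admissible} if $\langle\log^+\|Y_i\|\rangle<\infty$ for each $i$, and if for each $m$ the joint probability density function (PDF) of $Y_1,\dots,Y_m$ has the form
\begin{equation}\label{adm}
\exp\Big(\phi_m(Y_1,\dots,Y_m)-\frac1{2\sigma^2}\sum_{i=1}^m\|Y_i\|^2\Big),
\end{equation}
where either $\phi_m$ is a real valued convex function, or $\beta=2$ and $\phi_m$ is plurisubharmonic. Neither stationarity nor independence is part of the definition. Subject to the moment condition, the following are examples.

(a) Every sequence (\ref{shift}). Here $e^{\phi_m}$ is proportional to the average over the $A_i$ of
$$
\exp\Big(\sigma^{-2}\sum_{i=1}^m\big({\rm Re\,Tr}\,A_i^\dagger Y_i-\tfrac12\|A_i\|^2\big)\Big),
$$
and an average of log-convex functions is log-convex by H\"older's inequality.

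(b) Independent factors with PDFs $e^{-V_i}$, where the Hessian of $V_i$ is at most $\sigma^{-2}$ times the identity. This includes Gaussian rows with standard deviations $\sigma_l\ge\sigma$. It also includes beta type II rows, with PDFs proportional to $(1+|\mathbf x|^2)^{-\gamma_l}$, for $\sigma^{-2}=2\max_l\gamma_l$. Compactly supported distributions, such as beta type I rows, are not admissible.

(c) The Jacobian matrices along an orbit $z_i=F(z_{i-1})+\xi_i(z_{i-1})$ in $\mathbb R^N$. Here $F$ is any $C^1$ map, and the components of the $\xi_i$ are independent centred Gaussian fields with covariance $e^{-\sigma^2|z-z'|^2/2}$. The derivative of such a field at a point is independent of its value there, so this is a case of (a), with $A_i=DF(z_{i-1})$.

We will use two standard facts about plurisubharmonic functions; see \cite[Ch.~I, \S5]{De12}. First, log-plurisubharmonicity is preserved by products, positive powers, sums, and averages over a compact group. Second, a plurisubharmonic function on $\mathbb C^d$ which depends only on $|z_1|,\dots,|z_d|$ is either identically $-\infty$, or is a convex function of $(\log|z_1|,\dots,\log|z_d|)$ which is nondecreasing in each variable.

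\subsection{Decomposition of the product}

Throughout we write
$$
b=\beta/2,\qquad \alpha_j=b(N-j+1).
$$
The word unitary refers to the number field in question, and $|\det Y|$ is the product of the singular values of $Y$.

Let $(Y_i)$ be admissible, and let $Q_0$ be an independent Haar distributed unitary matrix. Apply the Gram--Schmidt decomposition repeatedly,
\begin{equation}\label{QR}
Y_iQ_{i-1}=Q_iR_i\qquad(i=1,\dots,m),
\end{equation}
with $Q_i$ unitary and $R_i$ upper triangular with diagonal entries $r_{i,1},\dots,r_{i,N}>0$. Then $P_mQ_0=Q_mR_m\cdots R_1$. Set
$$
\rho_j=\prod_{i=1}^m r_{i,j},\qquad u_{i,j}=\frac{r_{i,j}^2}{2\sigma^2},\qquad x_{i,j}=\log u_{i,j}.
$$
The product $\rho_1\cdots\rho_k$ equals ${\rm Vol}_k(P_mQ_0)$, the volume spanned by the first $k$ columns of $P_mQ_0$.

The random initial frame provides an identity linking neighbouring columns. It is a case of Harish-Chandra's Weyl group symmetry of spherical functions. It is also the integrated form of the Jacobian formula \cite[Lemma 2]{Le19} which underlies the entropy arguments of \cite{Le19,BDQ25,Dr26}.

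\begin{proposition}\label{P1}
For $k=1,\dots,N-1$ we have $\langle(\rho_{k+1}/\rho_k)^\beta\rangle=1$.
\end{proposition}

\begin{proof}
Fix $P_m$. The law of $Q_0$ is unchanged on replacing it by $Q_0\,{\rm diag}(I_{k-1},V,I_{N-k-1})$, where $V$ is an independent $2\times2$ Haar unitary matrix. Let $v$ be the first column of $V$. Let $B$ be the block of $R_m\cdots R_1$ in rows and columns $k,k+1$, before the replacement. The new values of $\rho_k$ and $\rho_{k+1}$ come from the Gram--Schmidt decomposition of $BV$, and so equal $|Bv|$ and $B_{11}B_{22}/|Bv|$. The quantity to be averaged is therefore $(B_{11}B_{22})^\beta|Bv|^{-2\beta}$.

Now $v$ is uniform on the unit sphere of $\mathbb R^{2\beta}$. By polar coordinates, the average of $|Bv|^{-2\beta}$ is the volume of $\{y:|By|\le1\}$ divided by that of the unit ball. This ratio is $(B_{11}B_{22})^{-\beta}$.
\end{proof}

The Jacobian of the Gram--Schmidt decomposition \cite[\S3.2]{Fo10}, applied for $i=1,\dots,m$ in turn, gives
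\begin{equation}\label{jac}
dQ_0\prod_{i=1}^m(dY_i)\ \propto\ \prod_{i,j}r_{i,j}^{2\alpha_j-1}\,\prod_{i=1}^m(dR_i)\prod_{i=0}^m dQ_i ,
\end{equation}
where $dQ_i$ is Haar measure. For the pure Gaussian ensemble it follows that the $x_{i,j}$ are independent, with PDFs $p_{\alpha_j}$, where
$$
p_\theta(x)=\frac{e^{\theta x-e^x}}{\Gamma(\theta)}.
$$
This is the PDF of the logarithm of a Gamma$[\theta,1]$ variable, and its mean is $\Psi(\theta)$. In the general case there is an extra factor.

\begin{proposition}\label{P2}
For an admissible sequence, the joint PDF of $x=(x_{i,j})\in\mathbb R^{mN}$ is
\begin{equation}\label{h}
h(x)\prod_{i,j}p_{\alpha_j}(x_{i,j}),
\end{equation}
where $h$ is positive, finite, log-convex, and nondecreasing in each variable.
\end{proposition}

\begin{proof}
We have $\|Y_i\|=\|R_i\|$. Hence (\ref{adm}) and (\ref{jac}) give (\ref{h}), with $h(x)$ proportional to the value at $z_{i,j}=r_{i,j}$ of
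\begin{equation}\label{H}
H(z)=\Big\langle\exp\phi_m\big(Q_1R_1Q_0^\dagger,\dots,Q_mR_mQ_{m-1}^\dagger\big)\Big\rangle_0 .
\end{equation}
Here $R_i$ has diagonal $(z_{i,1},\dots,z_{i,N})$. The average $\langle\cdot\rangle_0$ is over independent Haar matrices $Q_0,\dots,Q_m$ and independent strictly upper triangular entries with N$[0,\sigma^2]$ components. We let $z$ range over $\mathbb R^{mN}$ in the convex case and over $\mathbb C^{mN}$ in the plurisubharmonic case. By a phase we mean $\pm1$ in the first case, and a complex number of modulus one in the second.

Let $D$ be a diagonal matrix of phases, and fix $i$. The substitution
$$
R_i\mapsto DR_i,\qquad R_l\mapsto DR_lD^{-1}\ \ (l>i),\qquad Q_l\mapsto Q_lD^{-1}\ \ (l\ge i)
$$
leaves every argument of $\phi_m$ unchanged and preserves the measure in (\ref{H}). It multiplies the diagonal of $R_i$ by $D$ and fixes the other diagonals. Thus $H$ is unchanged when any $z_{i,j}$ is multiplied by a phase, and we may replace the integrand in (\ref{H}) by its average over these phases.

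Fix the variables of integration. The arguments of $\phi_m$ are then affine functions of $z$. In the convex case the averaged integrand is log-convex in $z$ and even in each variable, hence nondecreasing in each $|z_{i,j}|$. As $r_{i,j}=\sqrt2\,\sigma e^{x_{i,j}/2}$ is convex and increasing in $x_{i,j}$, the averaged integrand is log-convex and nondecreasing as a function of $x$. In the plurisubharmonic case the same conclusion follows from the two facts quoted in \S2.1, unless the averaged integrand vanishes identically.

These properties pass to the integral, log-convexity by H\"older's inequality. Each averaged integrand is either identically zero or positive for all $x$, and (\ref{h}) is a PDF, so $h>0$. Finally, the set where $h<\infty$ is convex and has full measure, so it is all of $\mathbb R^{mN}$.
\end{proof}

Since $h$ is nondecreasing, the law of $x_{i,j}$ given the other variables stochastically dominates $p_{\alpha_j}$. Also $r_{i,j}\le\|Y_i\|$. Each $x_{i,j}$ is therefore integrable, and we can define finite time exponents $\mu_j^{(m)}$ and parameters $\theta_j=\theta_j^{(m)}$ by
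\begin{equation}\label{theta}
\mu_j^{(m)}=\frac1m\langle\log\rho_j\rangle,\qquad \Psi(\theta_j)=\frac1m\sum_{i=1}^m\langle x_{i,j}\rangle .
\end{equation}
They satisfy
\begin{equation}\label{low}
\mu_j^{(m)}=L(\theta_j/b),\qquad \theta_j\ge\alpha_j .
\end{equation}

To relate these to (\ref{mu}), write $P_m=U\,{\rm diag}(s_1,\dots,s_N)\,U'$ with $U,U'$ unitary. Projecting onto the first $k$ coordinates shows that
$$
s_1\cdots s_k\,|\det(U'Q_0)_{k\times k}|\le{\rm Vol}_k(P_mQ_0)\le s_1\cdots s_k,
$$
where the subscript denotes the top left block. The matrix $U'Q_0$ is Haar distributed, and the logarithm of this minor is integrable. Hence, with $C$ depending only on $N$ and $\beta$,
\begin{equation}\label{sv}
0\le\frac1m\langle\log (s_1\cdots s_k)\rangle-\sum_{j=1}^k\mu_j^{(m)}\le\frac Cm .
\end{equation}

\subsection{Comparison with gamma variables}

The average of a convex function of a Gaussian vector is a convex function of the mean of the vector, because changing the mean is a translation. The densities $p_\theta$ are not translates of each other, but they have the same property. Let $\vartheta:\mathbb R\to(0,\infty)$ denote the inverse function of $\Psi$.

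\begin{proposition}\label{P3}
Let $f:\mathbb R^d\to[0,\infty)$ be convex. Then
$$
F(a)=\int_{\mathbb R^d}f(x)\prod_{q=1}^d p_{\vartheta(a_q)}(x_q)\,dx
$$
is a convex function from $\mathbb R^d$ to $[0,\infty]$.
\end{proposition}

\begin{proof}
The Weierstrass product for the gamma function gives, for $t>-\theta$,
$$
\int e^{tx}p_\theta(x)\,dx=\frac{\Gamma(\theta+t)}{\Gamma(\theta)}
=e^{t\Psi(\theta)}\prod_{l=0}^\infty\frac{e^{t/(\theta+l)}}{1+t/(\theta+l)} .
$$
Let $Z_0,Z_1,\dots$ be independent, with each $1-Z_l$ a standard exponential variable, so that $\langle Z_l\rangle=0$. The product formula says that, for scalar $a$, $p_{\vartheta(a)}$ is the PDF of
\begin{equation}\label{series}
a+\sum_{l\ge0}c_l(a)Z_l,\qquad c_l(a)=\frac1{\vartheta(a)+l},
\end{equation}
where the series converges in $L^2$.

The coefficients $c_l$ with $l\ge1$ are not convex in $a$, but all the partial sums are. Indeed,
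$$
\sum_{l<J}c_l(a)=\Psi(\vartheta(a)+J)-a
$$
has derivative $\Psi'(\theta+J)/\Psi'(\theta)-1$, with $\theta=\vartheta(a)$. This is increasing, because $\Psi'(\theta)=\sum_{l\ge0}(\theta+l)^{-2}$ is strictly log-convex.

Let $a=\tau a'+(1-\tau)a''$ with $0<\tau<1$, and put $\bar c_l=\tau c_l(a')+(1-\tau)c_l(a'')$. We claim that for every convex $g:\mathbb R\to[0,\infty)$,
\begin{equation}\label{cx}
\Big\langle g\Big(\sum_l c_l(a)Z_l\Big)\Big\rangle\le\Big\langle g\Big(\sum_l\bar c_lZ_l\Big)\Big\rangle .
\end{equation}
By monotone approximation we may take $g$ to be Lipschitz. Both sequences of coefficients are positive and decreasing, and we have shown that $\sum_{l<J}c_l(a)\le\sum_{l<J}\bar c_l$ for all $J$. In other words, $(c_l(a))_{l<J}$ is weakly majorised by $(\bar c_l)_{l<J}$.

The function $(c_l)_{l<J}\mapsto\langle g(\sum_{l<J}c_lZ_l)\rangle$ is symmetric and convex. By Jensen's inequality its minimum in each $c_l$ is at $c_l=0$, so it is also nondecreasing in each variable on $[0,\infty)^J$. A function with these three properties preserves weak majorisation \cite[Ch.~3]{MOA11}. Letting $J\to\infty$ proves (\ref{cx}).

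Now let $a,a',a''$ be vectors, and represent the $d$ coordinates by independent series (\ref{series}). Apply (\ref{cx}) to one coordinate at a time, conditionally on the others. This gives $F(a)\le\langle f(\tau\xi'+(1-\tau)\xi'')\rangle$, where $\xi'$ and $\xi''$ are the vectors (\ref{series}) for $a'$ and $a''$, built from the same variables $Z_l$. By convexity of $f$, the last average is at most $\tau F(a')+(1-\tau)F(a'')$.
\end{proof}

For the Gaussian ensemble, the joint moments of the $\rho_j$ are products of gamma functions with parameters $\alpha_j$. In general, the same product with the parameters $\theta_j$ of (\ref{theta}) is a lower bound.

\begin{proposition}\label{P4}
For an admissible sequence and any $t_1,\dots,t_N$ with $t_j>-\theta_j$,
\begin{equation}\label{mom}
\Big\langle\prod_{j=1}^N\Big(\frac{\rho_j^2}{(2\sigma^2)^m}\Big)^{t_j}\Big\rangle\ge\prod_{j=1}^N\Big(\frac{\Gamma(\theta_j+t_j)}{\Gamma(\theta_j)}\Big)^m .
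\end{equation}
\end{proposition}

\begin{proof}
Rewrite the PDF (\ref{h}) as $f(x)\prod_{i,j}p_{\theta_j}(x_{i,j})$. The function $f$ is $h$ times the exponential of an affine function. It is therefore log-convex, and in particular convex. For $0\le s\le1$ define $\theta_j(s)$ by
$$
\Psi(\theta_j(s))=(1-s)\Psi(\theta_j)+s\Psi(\theta_j+t_j),
$$
and set
\begin{align*}
\Phi(s)&=\int f(x)\prod_{i,j}p_{\theta_j(s)}(x_{i,j})\,dx\\
&=\prod_{j=1}^N\Big(\frac{\Gamma(\theta_j)}{\Gamma(\theta_j(s))}\Big)^m\Big\langle\exp\sum_{i,j}(\theta_j(s)-\theta_j)x_{i,j}\Big\rangle .
\end{align*}
Then $\Phi(0)=1$, and (\ref{mom}) is the assertion that $\Phi(1)\ge1$. Jensen's inequality and (\ref{theta}) give
$$
\log\Phi(s)\ge m\sum_{j=1}^N\Big(\log\Gamma(\theta_j)-\log\Gamma(\theta_j(s))+(\theta_j(s)-\theta_j)\Psi(\theta_j)\Big).
$$
The right hand side is ${\rm O}(s^2)$ as $s\to0$. By Proposition \ref{P3}, $\Phi$ is convex, so
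$$
\Phi(1)-1\ge\frac{\Phi(s)-1}{s}\ge-{\rm O}(s).
$$
Letting $s\to0$ completes the proof.
\end{proof}

\begin{remark}
Harg\'e \cite{Ha04} compared a Gaussian measure with its log-concave perturbations after matching the means. Proposition \ref{P4} is in the same spirit, for log-convex perturbations of the densities $p_\theta$. It is essential that the means are matched by changing the parameter $\theta$, since this is what produces the positions $n_k$.
\end{remark}

\section{Spacing of the Lyapunov exponents}
\subsection{The exclusion principle}

Proposition \ref{P1} evaluates one of the moments in (\ref{mom}) exactly. Combining the two gives our main result.

\begin{theorem}\label{T1}
Let $(Y_i)$ be an admissible sequence of real, complex or quaternion matrices. For every $m\ge1$, the numbers $n_k^{(m)}=L^{-1}(\mu_k^{(m)})$ satisfy (\ref{ex}). If the sequence is also stationary and ergodic, then its Lyapunov exponents are finite and their positions $n_k=L^{-1}(\mu_k)$ satisfy (\ref{ex}).
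\end{theorem}

\begin{proof}
By (\ref{low}), $n_k^{(m)}=\theta_k/b$ and $n_N^{(m)}\ge1$. For $k<N$ we have $\theta_k\ge2b$, so in (\ref{mom}) we may take $t_k=-b$, $t_{k+1}=b$, and all other $t_j=0$. The left hand side equals $1$ by Proposition \ref{P1}. Hence
$$
\frac{\Gamma(\theta_{k+1}+b)}{\Gamma(\theta_{k+1})}\le\frac{\Gamma(\theta_k)}{\Gamma(\theta_k-b)} .
$$
The function $\Gamma(\theta+b)/\Gamma(\theta)$ is strictly increasing, so $\theta_{k+1}\le\theta_k-b$. This is (\ref{ex}) at time $m$.

In the stationary ergodic case, (\ref{mu}) and (\ref{sv}) show that $\mu_k^{(m)}\to\mu_k$. The limits are finite by (\ref{low}) and the moment condition, and $L^{-1}$ is continuous.
\end{proof}

For nonstationary shifts the exponents need not exist, but the finite time statement still governs the growth of the singular values.

\begin{proposition}
Let $Y_i=A_i+\sigma X_i$, where $(A_i)$ is any deterministic sequence, bounded or not. Almost surely $m^{-1}\log s_k-\mu_k^{(m)}\to0$ for each $k$. In particular, almost surely the positions of every limit point in $\mathbb R^N$ of $(m^{-1}\log s_k)_{k=1}^N$ satisfy (\ref{ex}).
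\end{proposition}

\begin{proof}
Let $W$ be the $k$-th elementary symmetric function of $s_1^2,\dots,s_N^2$. Then $W/(s_1\cdots s_k)^2$ lies between $1$ and $\binom Nk$. When the other factors are fixed and invertible, $W$ is a nonzero polynomial of degree $2k$ in the components of $X_i$.

The Carbery--Wright inequality \cite{CW01} states that a nonzero polynomial $p$ of degree $d$ in Gaussian variables satisfies $\Pr(|p|\le\epsilon\langle p^2\rangle^{1/2})\le Cd\,\epsilon^{1/d}$, with $C$ absolute. Together with Chebyshev's inequality, it bounds the fourth central moment of $\log|p|$ in terms of $d$ alone. The martingale differences of $\log W$ with respect to $X_1,\dots,X_m$ therefore have uniformly bounded fourth moments.

Burkholder's inequality now gives $\langle(\log W-\langle\log W\rangle)^4\rangle={\rm O}(m^2)$. By the Borel--Cantelli lemma, $m^{-1}(\log W-\langle\log W\rangle)\to0$ almost surely. It remains to apply (\ref{sv}) and Theorem \ref{T1}.
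\end{proof}

\subsection{The complex case}

For complex entries, Theorem \ref{T1} accounts for all the restrictions on the spectrum.

\begin{theorem}\label{T2}
Let $\beta=2$. The vector $(L(n_1),\dots,L(n_N))$ is the Lyapunov spectrum of a stationary ergodic admissible sequence if and only if (\ref{ex}) holds.
\end{theorem}

\begin{proof}
Necessity is Theorem \ref{T1}. Conversely, suppose that (\ref{ex}) holds, so that the numbers (\ref{kappa}) satisfy $\kappa_1\ge\dots\ge\kappa_N\ge\kappa_{N+1}:=0$.

Take Haar unitary matrices $Q_0,Q_1,\dots$ and upper triangular matrices $R_1,R_2,\dots$, all independent. Let the entries of $R_i$ be independent, with N$[0,\sigma^2]$ components above the diagonal, and with $r_{i,j}^2/2\sigma^2$ distributed as Gamma$[n_j,1]$. Set $Y_i=Q_iR_iQ_{i-1}^\dagger$. This sequence is stationary and $1$-dependent, hence ergodic.

The singular values of $P_m$ are those of $R_m\cdots R_1$. For independent, identically distributed triangular matrices $R$ with $\log^+\|R^{\pm1}\|$ integrable, the largest Lyapunov exponent is the largest mean logarithm of a diagonal entry \cite{FKi83}. Applying this to the exterior powers gives $\mu_j=\langle\log r_{1,j}\rangle=L(n_j)$.

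It remains to check admissibility. Reading (\ref{jac}) from right to left, the PDF of $Y_1,\dots,Y_m$ is (\ref{adm}), with $e^{\phi_m}$ proportional to
\begin{equation}\label{sph}
\int\prod_{j=1}^N\rho_j^{2\kappa_j}\,dQ_0=\int\prod_{k=1}^N{\rm Vol}_k(P_mQ_0)^{2(\kappa_k-\kappa_{k+1})}\,dQ_0 .
\end{equation}
By the Cauchy--Binet formula, ${\rm Vol}_k(P_mQ_0)^2$ is a sum of squared moduli of holomorphic polynomials in the entries of $Y_1,\dots,Y_m$. It is therefore log-plurisubharmonic. The exponents in (\ref{sph}) are nonnegative, so the integrand is continuous and log-plurisubharmonic, and so is the integral.
\end{proof}

\begin{remark}
When all $\kappa_j$ equal $d$, the factors just constructed are independent, with the induced Ginibre PDF proportional to $|\det Y|^{2d}e^{-\|Y\|^2/2\sigma^2}$. In general they are dependent. We do not claim that every solution of (\ref{ex}) is attained by independent factors, by shifts (\ref{shift}), or for $\beta=1,4$.

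A Gaussian weight times the squared modulus of an entire function is the density of a state in the lowest Landau level. From this viewpoint Theorem \ref{T1} resembles the incompressibility estimates for such states \cite{RY15}, although the proofs are unrelated.
\end{remark}

\subsection{Equality for shifted Gaussian matrices}

Among the shifts (\ref{shift}), one closed gap is enough to identify the pure Gaussian ensemble.

\begin{theorem}\label{T3}
In (\ref{shift}), let $(A_i)$ be stationary and ergodic with $\langle\log^+\|A_1\|\rangle<\infty$. Unless $A_1=0$ almost surely, all $N$ inequalities in (\ref{ex}) are strict.
\end{theorem}

\begin{proof}
We first represent the $u_{i,j}$ as a mixture of gamma variables, as is familiar for the noncentral $\chi^2$ distribution. Condition on the $A_i$, and put $a_{i,j}=(Q_i^\dagger A_iQ_{i-1})_{jj}$ and $\lambda_{i,j}=|a_{i,j}|^2/2\sigma^2$. We have $\|Y_i-A_i\|=\|R_i-Q_i^\dagger A_iQ_{i-1}\|$. After integrating out the strictly upper triangular entries, (\ref{jac}) shows that the frames and the diagonal entries have joint PDF
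$$
w_0\prod_{i,j}r_{i,j}^{2\alpha_j-1}\exp\big(-u_{i,j}+r_{i,j}\,{\rm Re}(a_{i,j})/\sigma^2\big),
$$
where $w_0$ depends only on the moduli of the entries of the $Q_i^\dagger A_iQ_{i-1}$.

Multiply the columns of $Q_1,\dots,Q_m$ on the right by independent uniform unit scalars of the number field. This preserves Haar measure, $w_0$ and the $\lambda_{i,j}$, and it makes the directions of the $a_{i,j}$ independent and uniform. Averaging over these directions shows that, given all the $\lambda_{i,j}$, the $u_{i,j}$ are independent with PDFs proportional to
$$
u^{\alpha_j-1}e^{-u}\sum_{l\ge0}\frac{(\lambda_{i,j}u)^l}{(b)_l\,l!},\qquad (b)_l=\frac{\Gamma(b+l)}{\Gamma(b)}.
$$
We may thus introduce nonnegative integers $K_{i,j}$ with
\begin{equation}\label{K}
\Pr(K_{i,j}=l\mid\lambda_{i,j}=\lambda)\ \propto\ \frac{(\alpha_j)_l}{(b)_l}\frac{\lambda^l}{l!},
\end{equation}
given which the $u_{i,j}$ are independent Gamma$[\alpha_j+K_{i,j},1]$ variables. Let $\Theta_j=\alpha_j+K_{I,j}$, where $I$ is independent and uniform on $\{1,\dots,m\}$. Then $\langle\Psi(\Theta_j)\rangle=\Psi(\theta_j)$.

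Assume that $\Pr(A_1\ne0)>0$. We show next that $n_N>1$. Since $\alpha_N=b$, the law (\ref{K}) for $j=N$ is Poisson, and $\Pr(K_{i,N}\ge1)=\langle1-e^{-\lambda_{i,N}}\rangle$. For $i\ge2$, the mean of $1-e^{-\lambda_{i,N}}$ given $Q_{i-2}$ and all the shifts is a continuous function $w(Q_{i-2},A_{i-1},A_i)$. It is positive when $A_i\ne0$, because $(Q_{i-1},Q_i)$ has an everywhere positive conditional density. By compactness and stationarity,
$$
\Pr(K_{i,N}\ge1)\ge\big\langle\min_Q w(Q,A_1,A_2)\big\rangle>0 .
$$
Hence $\Psi(\theta_N)-\Psi(b)$ stays bounded away from zero as $m\to\infty$, and so $n_N>1$. By Theorem \ref{T1}, all the $\kappa_j$ are then positive.

Finally, suppose that $n_k-n_{k+1}=1$. Let $g(\theta)=\log\Gamma(\theta+b)-\log\Gamma(\theta)$. As functions of $\Psi(\theta)$, the quantities $g(\theta)$ and $g(\theta-b)$ have derivatives
$$
\int_0^b\frac{\Psi'(\theta+s)}{\Psi'(\theta)}\,ds\qquad\text{and}\qquad\int_0^b\frac{\Psi'(\theta-s)}{\Psi'(\theta)}\,ds .
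$$
By strict log-convexity of $\Psi'$, the first quantity is strictly convex in $\Psi(\theta)$ and the second is strictly concave. On conditioning on the $K_{i,j}$, Proposition \ref{P1} becomes
$$
\Big\langle\exp\sum_{i=1}^m\big(g(\alpha_{k+1}+K_{i,k+1})-g(\alpha_k+K_{i,k}-b)\big)\Big\rangle=1 .
$$
Three applications of Jensen's inequality now give
$$
g(\theta_{k+1})\le\langle g(\Theta_{k+1})\rangle\le\langle g(\Theta_k-b)\rangle\le g(\theta_k-b).
$$
The outer terms have the same finite limit as $m\to\infty$. Strict convexity in the first inequality then forces $\Theta_{k+1}\to bn_{k+1}$ in probability. Thus $l=b\kappa_{k+1}$ is a positive integer and $\Pr(K_{I,k+1}=l)\to1$.

However, for fixed $l\ge1$ the probability in (\ref{K}) is continuous in $\lambda\ge0$, is less than $1$, and tends to $0$ as $\lambda\to\infty$. It is therefore bounded away from $1$, which is a contradiction.
\end{proof}

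\section{The triangle law and the determinant}

In this section all sequences are stationary, ergodic and admissible.

\subsection{Density of the spectrum}

The standard bounds $x-\frac12<e^{\Psi(x)}<x$ give
\begin{equation}\label{eL}
\beta\sigma^2n-\sigma^2<e^{2L(n)}<\beta\sigma^2n .
\end{equation}
They convert (\ref{ex}) into statements about the exponents themselves.

\begin{corollary}
For $k<N$ and $0\le\lambda_-<\lambda_+$,
\begin{equation}\label{count}
\mu_k-\mu_{k+1}\ge\frac{\beta\sigma^2}{2}\,e^{-2\mu_k},\qquad
\#\{j:\lambda_-\le e^{\mu_j}\le\lambda_+\}\le\frac{\lambda_+^2-\lambda_-^2}{\beta\sigma^2}+2 .
\end{equation}
If $N\to\infty$ with $\beta\sigma^2=1/N$, every weak limit of $N^{-1}\sum_j\delta_{e^{\mu_j}}$ has a density which is at most $2\lambda$ on $(0,\infty)$. For $\beta=2$, every probability density with this bound arises as such a limit.
\end{corollary}

\begin{proof}
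Put $\theta=bn_k$, so that $\theta\ge1$. By (\ref{ex}), and because $\Psi'$ is convex and decreasing,
$$
2(\mu_k-\mu_{k+1})\ge\int_{\theta-b}^{\theta}\Psi'(y)\,dy\ge b\,\Psi'(\theta-b/2)\ge b\,\Psi'(\theta-\tfrac14).
$$
For $y\ge\frac12$ we have $\Psi'(y)>1/y+1/(2y^2)\ge1/(y-\frac14)$. The last expression in the display is therefore at least $b/(\theta-\frac12)\ge be^{-\Psi(\theta)}=\beta\sigma^2e^{-2\mu_k}$.

By (\ref{eL}), the positions of the exponents counted in (\ref{count}) lie in an interval of length $(\lambda_+^2-\lambda_-^2)/\beta\sigma^2+1/\beta$. They are at least one unit apart, which gives the second inequality and with it the bound on the limiting density.

For the converse, take a probability density bounded by $2\lambda$. Let $\lambda_N=0$, and for $j<N$ let $\lambda_j$ be a quantile at level $(N-j)/N$. Then $\lambda_j^2-\lambda_{j+1}^2\ge1/N$, so $n_j=1+N\lambda_j^2$ satisfies (\ref{ex}). Theorem \ref{T2} realises these positions, and (\ref{eL}) gives $e^{2\mu_j}=\lambda_j^2+{\rm O}(1/N)$.
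\end{proof}

\begin{remark}
If the shifts in (\ref{shift}) have operator norm at most $M$, then $\langle r_{i,k}^2\rangle\le M^2+\beta N\sigma^2$. By Jensen's inequality the same bound holds for $e^{2\mu_k}$. Thus, for Gaussian noise, (\ref{count}) recovers the orders of magnitude found in \cite{BDQ25,Dr26}. It also shows that the norm of the shift can be replaced by the growth rate $e^{\mu_k}$ at the gap in question.
\end{remark}

\subsection{Bounds from the determinant}

The sum $\mu_1+\dots+\mu_N=\langle\log|\det Y_1|\rangle$ involves only one factor, and it was evaluated for several ensembles in \cite{FZ20}. Denote its excess over the Gaussian value by
$$
\Delta=\langle\log|\det Y_1|\rangle-\sum_{l=1}^NL(l).
$$
By Theorem \ref{T1}, $\Delta\ge0$. The ordering of the displacements (\ref{kappa}) turns this one number into bounds on the whole spectrum.

\begin{corollary}\label{C2}
Define $d\ge0$ by $\sum_{l=1}^NL(l+d)=\langle\log|\det Y_1|\rangle$. For $k=1,\dots,N$,
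\begin{equation}\label{det}
\mu_1+\dots+\mu_k\ge\sum_{j=1}^kL(N-j+1+d),\qquad 0\le\kappa_k\le N\big(e^{2\Delta/k}-1\big).
\end{equation}
If $N\to\infty$ with $\beta\sigma^2=1/N$ and $\Delta={\rm o}(N)$, then the triangle law holds, and all but ${\rm o}(N)$ of the spacings $n_k-n_{k+1}$ equal $1+{\rm o}(1)$.
\end{corollary}

\begin{proof}
The differences $\mu_j-L(N-j+1+d)$ sum to zero. Each has the sign of $\kappa_j-d$, which is nonincreasing in $j$, so their partial sums are nonnegative. Next, $\Psi'(y)>1/y$ gives
$$
2\Delta\ge\sum_{j=1}^N\log\Big(1+\frac{\kappa_j}{N-j+1}\Big)\ge k\log\Big(1+\frac{\kappa_k}N\Big),
$$
which is the second bound in (\ref{det}).

If $\Delta={\rm o}(N)$, take $k=\lceil\sqrt{N(\Delta+1)}\,\rceil$. Then $k={\rm o}(N)$, and $\kappa_j\le\kappa_k={\rm o}(N)$ for $j\ge k$. The triangle law follows from (\ref{eL}). The nonnegative numbers $n_j-n_{j+1}-1$ with $k\le j<N$ have sum at most $\kappa_k$, which gives the assertion about spacings.
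\end{proof}

For $\beta=2$, the first bound in (\ref{det}) is attained for every $d$ by the induced Ginibre ensemble. The second applies to shifts of low rank, however they are correlated in time.

\begin{corollary}
In (\ref{shift}), suppose that the $A_i$ have rank at most $q$. Then
\begin{equation}\label{rank}
\Delta\le q\Big(1+\tfrac12\big\langle\log(1+\|A_1\|^2/\sigma^2)\big\rangle\Big).
\end{equation}
In particular, if $q$, $C$ and $\epsilon>0$ are fixed and $\|A_i\|\le\sigma N^C$, then uniformly for $\epsilon N\le k\le(1-\epsilon)N$,
$$
0\le\mu_k-L(N-k+1)={\rm O}\Big(\frac{\log N}N\Big).
$$
\end{corollary}

\begin{proof}
Condition on $A_1$. By the unitary invariance of $X_1$, in computing the determinant we may assume that the first $N-q$ columns of $A_1$ vanish. The first $N-q$ diagonal entries in the Gram--Schmidt decomposition of $Y_1$ then have their Gaussian laws, and contribute nothing to $\Delta$.

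For $l\le q$, the diagonal entry in place $N-l+1$ has mean square at most $\|A_1\|^2+\beta l\sigma^2$. By Jensen's inequality its contribution to $\Delta$ is at most
$$
\tfrac12\log\big(1+\|A_1\|^2/\sigma^2\big)+\tfrac12\big(\log(bl)-\Psi(bl)\big).
$$
Since $\log y-\Psi(y)<1/y\le2$ for $y\ge\frac12$, this proves (\ref{rank}).

Under the further assumptions, $\Delta={\rm O}(\log N)$, and so (\ref{det}) gives $\kappa_k={\rm O}(\log N)$ for $k\ge\epsilon N$. The result follows because $L'(n)={\rm O}(1/N)$ for $n\ge\epsilon N$.
\end{proof}

\end{document}
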